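\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Mj}{\mathrm{Mj}}
\newcommand{\Mn}{\mathrm{Mn}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Major-Minor Liquidation Games without Weak Interaction:\\ Deterministic Liquidity or Constant Permanent Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chen, Wu, Xu and Zhang proved that their mean-field liquidation game with a major trader has a unique open-loop Nash equilibrium when the coefficients are constant and the permanent impacts are small. We remove the smallness condition. The equilibrium exists and is unique for bounded, deterministic, time-dependent coefficients and random targets. We require only that the temporary impacts stay away from zero and that the major trader's own problem is pointwise convex, which is automatic when her permanent impact is constant. The proof rests on total positivity. For constant permanent impacts of any size, we also allow random, strictly convex, superlinear costs and convex constraints. Two examples show that existence and uniqueness can both fail outside these two regimes. Finally, for deterministic coefficients, we improve the Nash error with $N$ minor traders from $\mathcal O(N^{-1/2})$ to $\mathcal O(N^{-2})$ and show that this order is attained.
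\end{abstract}

\noindent{\bf Keywords}: Optimal liquidation; Major-minor mean-field game; Weak interaction; Total positivity.

\section{Introduction}

\paragraph{Motivation.}
To explain periodic trading, Chen, Wu, Xu and Zhang \cite{CWXZ} introduced a mean-field game (MFG) in which a major trader tracks a target while a continuum of minor traders reacts to her orders. Their main theorem gives a unique equilibrium under a weak interaction condition. This condition forces
\begin{equation}\label{eq:weak}
\frac{\lambda_0^2}{a_0}+\frac{\lambda^2}{a}<16\phi,
\end{equation}
where $\lambda_0,\lambda$ are the permanent impacts of the major and minor traders, $a_0,a$ are their temporary impacts, and $\phi$ is the minor traders' risk penalty. It therefore excludes nearly risk-neutral minor traders and markets with small temporary impact. In the numerical experiments of \cite{CWXZ}, lowering $\phi$ from $0.01$ to $0.007$ already violates it. Their coefficients are also constant, whereas liquidity varies over the trading day. We ask when a smallness condition is really needed.

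\paragraph{Our work and contributions.}
Our main result, Theorem~\ref{thm:main}, is that no smallness is needed when liquidity is deterministic. It covers all constants $a_0,a>0$ and $\lambda_0,\lambda,\phi_0,\phi\ge0$ on every horizon, where $\phi_0$ is the major trader's risk penalty. The coefficients may also be bounded functions of time, with $a_0,a$ bounded away from zero, and the target may be random. If $\lambda_0$ varies, we assume that it is Lipschitz with $\phi_0+\lambda_0'/2\ge0$. This condition concerns the major trader's own problem, not the interaction.

The key observation is that the averaged equilibrium equations, suitably ordered and run backward in time, form a tridiagonal system with nonnegative entries. The determinant that decides solvability is then bounded below by its value in a market with no interaction and no risk penalty.

We next turn to random liquidity. If both permanent impacts are positive constants, the equilibrium is unique for general strictly convex and superlinear costs, which may be random and may include constraints (Theorem~\ref{thm:convex}). The two results cannot be merged. Existence and uniqueness can fail when only $\lambda$ is random, and also when $\lambda$ is deterministic but time-dependent and the temporary impacts are random (Theorem~\ref{thm:counter}).

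For deterministic coefficients, we also sharpen the $\mathcal O(N^{-1/2})$ approximation of \cite{CWXZ} (Theorem~\ref{thm:N}). Under their information structure, the major trader gains nothing by deviating, and a minor trader gains $\mathcal O(N^{-2})$. For constant $\lambda$, the latter gain is exactly $c/N^2$. If a deviating trader observes all private information, the sharp order is $N^{-1}$.

\paragraph{Related literature.} Two groups of results are relevant.

\smallskip\noindent\underline{Liquidation games.}
Execution games with a major trader and a mean field of minor traders go back to \cite{HJN}. With a liquidation constraint, weak interaction conditions are used for random coefficients in \cite{FGHP,FHX}, and for heterogeneous finite populations, even with constant coefficients, in \cite{ET}. The closest results without smallness have a single permanent impact coefficient. Schied and Zhang \cite{SZ} treat finitely many traders with constant coefficients. Fu, Hager and Horst \cite{FHH} treat an MFG with drop-out and deterministic time-dependent coefficients, without a major trader. Fiechtner and Blanchet \cite{FB} obtain global solvability in a constant-coefficient game with transient impact, together with a Nash error of order $N^{-2}$ when average beliefs match. Their large trader follows a prescribed schedule. To our knowledge, the condition of \cite{CWXZ} has not been removed before.

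\smallskip\noindent\underline{Total positivity and monotonicity.}
Schwarz \cite{Schwarz} showed that tridiagonal systems with nonnegative off-diagonal entries have flows with nonnegative minors; see also \cite{MS}. Lemma~\ref{lem:minors} below is an instance of this principle. What is new is that the major-minor game has this structure. The passage from a linear system to a Riccati equation is classical, and our handling of the terminal singularity follows the pattern of \cite{FGHP,CWXZ}. Theorem~\ref{thm:convex} combines Rosen's idea of weighting the players \cite{Rosen}, an integration by parts of the kind used in \cite{SZ}, and monotone operator theory \cite{Brezis}.

\paragraph{Organization and notations.}
Section~\ref{sec:model} describes the game. Sections~\ref{sec:nash} and~\ref{sec:random} state the results for deterministic and random liquidity, and Section~\ref{sec:proofs} proves them.

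Filtrations are augmented. For a filtration $\GG$, let $L^2_\GG$ be the space of progressive processes with $\|v\|^2:=\E\int_0^T|v_t|^2\dif t<\infty$. The space of \emph{round trips} is $\mathcal R(\GG):=\{w\in L^2_\GG:\int_0^Tw_t\dif t=0\text{ a.s.}\}$. For a round trip $w$, we always write $\eta_t=\int_0^tw_s\dif s$. An integral without limits is over $[0,T]$ with respect to $\dif t$. The constant $C$ may change between occurrences.

\section{Mean-field Liquidation Game with Varying Liquidity}\label{sec:model}

Let $W^0$ be a one-dimensional Brownian motion, $W$ a further Brownian motion, and $\xi$ a real random variable, all independent. The major trader's filtration $\FF^\Mj$ is generated by $W^0$. The representative minor trader's filtration $\FF^\Mn$ is generated by $(\xi,W^0,W)$. For $v\in L^2_{\FF^\Mn}$, put $\bar v_t=\E[v_t|\F^\Mj_t]$. By independence, $\bar v_t=\E[v_t|\F_T^\Mj]$.

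The initial inventories are $q_0\in\R$ and $\xi$, and we write $\bar\xi=\E\xi$. The admissible trading rates are
\[
\mathcal A^\Mj=\Big\{v\in L^2_{\FF^\Mj}:\int v=-q_0\Big\},\qquad
\mathcal A^\Mn=\Big\{v\in L^2_{\FF^\Mn}:\int v=-\xi\Big\}.
\]
Each inventory follows $\dif Q_t=v_t\dif t$. If $\mu$ is the average rate of the minor traders, the price follows $\dif S_t=(\lambda_0v^\Mj_t+\lambda\mu_t)\dif t+\sigma\dif W^0_t$. The costs are
\begin{align}
J^\Mj(v;\mu)&=\E\int\big[a_0v^2+\phi_0(Q-R)^2-\lambda(Q-R)\mu-\lambda_0Qv\big],\label{eq:Jmj}\\
J^\Mn(v;v^\Mj,\mu)&=\E\int\big[av^2+\phi Q^2-Q(\lambda_0v^\Mj+\lambda\mu)\big],\label{eq:Jmn}
\end{align}
where $R$ is the targeting strategy. The last term of \eqref{eq:Jmj} is the cost of the major trader's own permanent impact. For constant $\lambda_0$ it equals $\lambda_0q_0^2/2$. Hence constant coefficients and a deterministic $R$ give the game of \cite{CWXZ}.

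\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $\E\xi^2<\infty$ and $R\in L^2_{\FF^\Mj}$.
\item[(ii)] The processes $a_0,a,\phi_0,\phi,\lambda$ are bounded, nonnegative and $\FF^\Mj$-progressive. Moreover, $a_0,a\ge\underline a$ for a constant $\underline a>0$.
\item[(iii)] The function $\lambda_0\ge0$ is deterministic and Lipschitz, and $\psi_0:=\phi_0+\lambda_0'/2\ge0$.
\end{enumerate}
\end{assumption}

Part (iii) holds for every constant $\lambda_0\ge0$. Integration by parts gives
\begin{equation}\label{eq:Jmj2}
J^\Mj(v;\mu)=\E\int\big[a_0v^2+\psi_0Q^2-Q(\lambda\mu+2\phi_0R)\big]+\text{terms not depending on }v.
\end{equation}

\begin{defn}[Open-loop Nash Equilibrium]\label{def:nash}
A pair $(v^\Mj,v^\Mn)\in\mathcal A^\Mj\times\mathcal A^\Mn$ is an equilibrium if, with $\mu=\bar v^\Mn$, the rate $v^\Mj$ minimizes $J^\Mj(\cdot;\mu)$ over $\mathcal A^\Mj$ and $v^\Mn$ minimizes $J^\Mn(\cdot;v^\Mj,\mu)$ over $\mathcal A^\Mn$.
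\end{defn}

The definition in \cite{CWXZ} is phrased through two response maps: the major trader's best response, and the minor traders' mean-field equilibrium against a fixed $v^\Mj$. It agrees with Definition~\ref{def:nash} whenever these maps are well defined.

\section{The Open-Loop Nash Equilibrium}\label{sec:nash}

\subsection{Stochastic Maximum Principle}

The first-order conditions form the forward-backward system
\begin{equation}\label{eq:fbsde}
\left\{\begin{aligned}
\dif Q^\Mj_t&=\frac{P^\Mj_t}{2a_0}\dif t,\qquad \dif Q^\Mn_t=\frac{P_t^\Mn}{2a}\dif t,\\
-\dif P^\Mj_t&=\Big(\frac{\lambda}{2a}\bar P^\Mn_t-2\psi_0Q^\Mj_t+2\phi_0R_t\Big)\dif t-Z^\Mj_t\dif W^0_t,\\
-\dif P^\Mn_t&=\Big(\frac{\lambda_0}{2a_0}P^\Mj_t+\frac{\lambda}{2a}\bar P^\Mn_t-2\phi Q^\Mn_t\Big)\dif t-Z_t^\Mn\dif(W^0_t,W_t),\\
Q^\Mj_0&=q_0,\quad Q^\Mn_0=\xi,\quad Q^\Mj_T=Q^\Mn_T=0.
\end{aligned}\right.
\end{equation}
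The backward equations hold on $[0,T)$. We ask only that $P^\Mj\in L^2_{\FF^\Mj}$, that $P^\Mn\in L^2_{\FF^\Mn}$, and that $Z^\Mj,Z^\Mn$ be progressive and square integrable on $[0,r]\times\Omega$ for each $r<T$.

To average this system, define
\[
D=\diag(d_0,d)=\diag\Big(\frac1{2a_0},\frac1{2a}\Big),\quad
\Phi=\diag(2\psi_0,2\phi),\quad
\Lambda=\begin{pmatrix}0&\lambda\\ \lambda_0&\lambda\end{pmatrix},\quad
G=\begin{pmatrix}2\phi_0R\\0\end{pmatrix}.
\]
With $x=(q_0,\bar\xi)^\top$, consider the $\R^2$-valued system
\begin{equation}\label{eq:agg}
\dif X_t=-D\Pi_t\dif t,\qquad
\dif\Pi_t=(G_t-\Phi X_t-\Lambda D\Pi_t)\dif t+\dif\mathcal M_t,\qquad X_0=x,\quad X_T=0.
\end{equation}
Here $\Pi\in L^2_{\FF^\Mj}$, and $\mathcal M$ is a square-integrable $\FF^\Mj$-martingale on each $[0,r]$ with $r<T$. Finally, let $h$ be the $\FF^\Mj$-adapted inventory that minimizes $\E\int[a(h')^2+\phi h^2]$ subject to $h_0=1$ and $h_T=0$.

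\begin{prop}\label{prop:red}
Under Assumption~\ref{ass}, the equilibria are exactly the pairs $(P^\Mj/(2a_0),P^\Mn/(2a))$ arising from solutions of \eqref{eq:fbsde}. These solutions correspond one-to-one to those of \eqref{eq:agg} through
\begin{equation}\label{eq:corr}
X=(Q^\Mj,\bar Q^\Mn)^\top,\qquad \Pi=-(P^\Mj,\bar P^\Mn)^\top,\qquad Q^\Mn=\bar Q^\Mn+(\xi-\bar\xi)h.
\end{equation}
\end{prop}
We prove this in Section~\ref{pf:red}.

\subsection{Existence and Uniqueness for Arbitrary Interaction Strength}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $a_0,a,\phi_0,\phi,\lambda$ be deterministic.
\begin{enumerate}
\item[(i)] The system \eqref{eq:fbsde} has exactly one solution, and the game has exactly one equilibrium $(v^{\Mj,*},v^{\Mn,*})$. Both response maps are well defined.
\item[(ii)] There is a constant $C$, depending only on $T$ and the coefficients, such that for $k\in\{\Mj,\Mn\}$,
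\[
\E\sup_{t<T}\Big(|P^k_t|^2+\frac{|Q^k_t|^2}{(T-t)^2}\Big)+\|Z^k\|^2\le C\big(q_0^2+\E\xi^2+\|R\|^2\big).
\]
\item[(iii)] With $\mu^*=\bar v^{\Mn,*}$, we have $(v^{\Mj,*},\mu^*)^\top=-D(MX+B)$. The process $B$ does not depend on the initial inventories. For $t<T$, the matrix $M(t)$ is deterministic, with nonnegative entries and positive determinant.
\end{enumerate}
\end{thm}
Section~\ref{pf:main} contains the proof. By (iii), each side sells at least as fast when either side holds more inventory.

\begin{rmk}
Assumption 1(iii) of \cite{CWXZ} requires, among other things, numbers $\theta_2>\lambda_0/2$ and $\theta_3>\lambda/2$ with $\lambda_0\theta_2/a_0+\lambda\theta_3/a<8\phi$. This gives \eqref{eq:weak}. Theorem~\ref{thm:main} shows that the existence and uniqueness statements in their Theorems 1 and 2 hold with that assumption deleted.
\end{rmk}

\subsection{Sharp $(N+1)$-player Approximation}

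Let $(\xi^i,W^i)_{1\le i\le N}$ be independent copies of $(\xi,W)$, independent of $W^0$. In the game with $N$ minor traders, $\mu$ is replaced in \eqref{eq:Jmj}--\eqref{eq:Jmn} by $N^{-1}\sum_jv^j$. A minor trader's deviation thus moves the average. Consider the profile
\[
v^{\Mj,*},\qquad v^{i,*}=\mu^*+(\xi^i-\bar\xi)h',\quad i=1,\dots,N.
\]
Let $\epsilon^\Mj_N$ be the largest cost reduction that the major trader can obtain by a unilateral deviation. Let $\epsilon^\Mn_N(q)$ be the same quantity for minor trader $i$, conditionally on $\xi^i=q$. As in \cite{CWXZ}, the major trader observes $W^0$ and trader $i$ observes $(\xi^i,W^0,W^i)$. Unlike \cite{CWXZ}, we put no bound on the $L^2$ norm of a deviation. We write $\hat\epsilon_N^\Mj$ and $\hat\epsilon_N^\Mn(q)$ when the deviating trader observes $W^0$ and all $(\xi^j,W^j)$. For round trips, set
\[
\mathcal E_0(w)=\E\int(a_0w^2+\psi_0\eta^2),\qquad \mathcal E(w)=\E\int(aw^2+\phi\eta^2).
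\]

\begin{thm}[Approximate Nash Equilibrium]\label{thm:N}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For every $N$, we have $\epsilon^\Mj_N=0$ and $\hat\epsilon^\Mj_N=c_0\Var(\xi)/N$. Here $c_0$ is the maximum of $\int\lambda h'\eta-\mathcal E_0(w)$ over deterministic round trips. It is positive unless $\lambda=0$ a.e.
\item[(ii)] For $N\ge2T\|\lambda\|_\infty/\underline a$, with $C$ independent of $N$ and $q$,
\[
\epsilon_N^\Mn(q)\le C\,\frac{1+q^2}{N^2},\qquad
\hat\epsilon_N^\Mn(q)\le C\Big(\frac{1+q^2}{N^2}+\frac{\Var(\xi)}N\Big).
\]
\item[(iii)] If $\lambda$ is constant, then for all $N$ and $q$,
\[
\epsilon_N^\Mn(q)=\frac c{N^2},\qquad c=\max_{w}\Big\{-\lambda\E\int\mu^*\eta-\mathcal E(w)\Big\},
\]
where $w$ ranges over the round trips adapted to $(W^0,W^i)$. We have $c>0$ whenever $\lambda>0$, $\lambda_0>0$ and $q_0\neq0$.
\end{enumerate}
\end{thm}
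See Section~\ref{pf:N} for the proof.

\section{Random Liquidity in the Liquidation Game}\label{sec:random}

\subsection{Constant Permanent Impacts and General Convex Costs}

Let $\lambda_0,\lambda>0$ be constants, let $\E\xi^2<\infty$, and replace \eqref{eq:Jmj}--\eqref{eq:Jmn} by
\begin{equation}\label{eq:convexcost}
F_0(v)-\lambda\E\int Q\mu\qquad\text{and}\qquad F(v)-\E\int Q(\lambda_0v^\Mj+\lambda\mu).
\end{equation}

\begin{thm}\label{thm:convex}
Let $F_0:\mathcal A^\Mj\to\R\cup\{+\infty\}$ and $F:\mathcal A^\Mn\to\R\cup\{+\infty\}$ be lower semicontinuous in $L^2$, finite somewhere, convex, and strictly convex where finite. Suppose that $F_0(v)/\|v\|$ and $F(v)/\|v\|$ tend to $+\infty$ as $\|v\|\to\infty$. Then, for all constants $\lambda_0,\lambda>0$, the game with costs \eqref{eq:convexcost} has exactly one equilibrium.
\end{thm}
The proof is in Section~\ref{pf:convex}. An example is $F(v)=\E\int[a_t|v_t|^p+f_t(Q_t,v_t)]$ with $p\ge2$ and $a_t\ge\underline a$, provided that some admissible strategy has finite cost. Here $f$ is a progressive, lower semicontinuous, convex integrand with values in $[0,\infty]$. This includes bid-ask spreads, short-sale bans, and minor traders with privately observed preferences. One may also take $1<p<2$ if $f$ imposes a uniform cap on the trading rate.

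\subsection{Failure of Existence and Uniqueness}

Theorem~\ref{thm:main} requires deterministic coefficients, and Theorem~\ref{thm:convex} requires constant permanent impacts. Neither requirement can simply be dropped.

\begin{thm}\label{thm:counter}
In each of the following cases there are a horizon $T$ and coefficients satisfying Assumption~\ref{ass}, with $\lambda_0\equiv2$, $\lambda>0$, and $\phi_0=\phi$ a positive constant, for which the conclusions below hold:
\begin{enumerate}
\item[(a)] $a_0=a\equiv1/2$, and $\lambda$ is random;
\item[(b)] $\lambda$ is deterministic and piecewise constant, and $a_0=a$ is random.
\end{enumerate}
For every $(q_0,\xi,R)$, the game has either no equilibrium or infinitely many. For $R=0$, an equilibrium exists if and only if $(q_0,\bar\xi)$ lies in a certain proper linear subspace of $\R^2$.
\end{thm}
The construction, in Section~\ref{pf:counter}, exploits a lack of convexity. Randomness averages the matrices $M$ of Theorem~\ref{thm:main}(iii), and an average of nonnegative matrices with positive determinant can have negative determinant.

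\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:red}}\label{pf:red}

The following first-order condition is standard; compare \cite{BSV} and \cite[Lemma 4.1]{ET}. We prove the version that we need.

\begin{lemma}\label{lem:foc}
Let $\GG=(\mathcal G_t)$ be a filtration. Let $a\ge\underline a$ and $\psi\ge0$ be bounded and progressive, and let $b\in L^2_\GG$ and $Q_0\in L^2(\mathcal G_0)$. Then $I(v)=\E\int(av^2+\psi Q^2-bQ)$ has a unique minimizer on $\{v\in L^2_\GG:\int v=-Q_0\}$. An element $v$ of this set is the minimizer if and only if
\[
K_t:=2a_tv_t-\int_0^t(2\psi_sQ_s-b_s)\dif s
\]
agrees $\dif t\otimes\dif\mathbb P$-a.e.\ with a martingale on $[0,T)$ that is square integrable at each time. In that case,
\begin{equation}\label{eq:gap}
I(v+w)-I(v)=\E\int(aw^2+\psi\eta^2),\qquad w\in\mathcal R(\GG).
\end{equation}
\end{lemma}

\begin{proof}
The functional is continuous and strongly convex on a nonempty closed affine set, so it has a unique minimizer. For $w\in\mathcal R(\GG)$, integration by parts gives
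\[
I(v+w)-I(v)=\E\int Kw+\E\int(aw^2+\psi\eta^2).
\]
Hence $v$ is optimal if and only if $K\in L^2_\GG$ is orthogonal to $\mathcal R(\GG)$, and then \eqref{eq:gap} holds.

Suppose that $K$ is a martingale. For $r<T$, we have $\E\int_0^rK_tw_t\dif t=\E[K_r\eta_r]$. Also $\eta_r^2\le(T-r)\int_r^Tw_t^2\dif t$ and $(T-r)\E K_r^2\le\E\int_r^TK_t^2\dif t$. So $\E[K_r\eta_r]\to0$ as $r\uparrow T$, which proves orthogonality.

Conversely, suppose that $K$ is orthogonal to $\mathcal R(\GG)$. Put $n_t=\E[\int K|\mathcal G_t]$ and $\hat K_t=(n_t-\int_0^tK_s\dif s)/(T-t)$. If $u\in L^2_\GG$ vanishes on $(r,T]$ for some $r<T$, then $w_t=u_t-\int_0^tu_s(T-s)^{-1}\dif s$ is a round trip. By Fubini's theorem, $0=\E\int Kw=\E\int u(K-\hat K)$. Therefore $K=\hat K$ a.e. The product rule now gives $\dif\hat K_t=(T-t)^{-1}\dif n_t$, so $\hat K$ is the required martingale.
\end{proof}

Apply Lemma~\ref{lem:foc} to \eqref{eq:Jmj2} and \eqref{eq:Jmn}, and use martingale representation. Since $a$ is $\FF^\Mj$-adapted, $\mu=\bar P^\Mn/(2a)$. This proves the first assertion of the proposition.

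By independence, $\FF^\Mj$-martingales are $\FF^\Mn$-martingales, and conditioning on $\FF^\Mj$ commutes with time integration. Conditioning a solution of \eqref{eq:fbsde} therefore gives a solution of \eqref{eq:agg}. The remainder $v^\Mn-\mu$ liquidates $\xi-\bar\xi$ and satisfies the condition of Lemma~\ref{lem:foc} with $\GG=\FF^\Mn$, $\psi=\phi$ and $b=0$. So does $(\xi-\bar\xi)h'$, because $\xi$ is $\F_0^\Mn$-measurable and independent of $W^0$. By uniqueness of the minimizer, the two coincide, which gives \eqref{eq:corr}.

Conversely, take a solution of \eqref{eq:agg}, define the inventories by \eqref{eq:corr}, and put $P^\Mj=-\Pi_1$ and $P^\Mn=-\Pi_2+2a(\xi-\bar\xi)h'$. The added term has conditional mean zero and satisfies the condition of Lemma~\ref{lem:foc} with $b=0$. Hence \eqref{eq:fbsde} holds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

In the next two lemmas, $D$ and $\Phi$ are deterministic, and $\Lambda$ is any bounded, measurable, deterministic matrix with nonnegative entries and $\Lambda_{11}=0$. Let the $2\times2$ matrices $U,V$ solve
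\begin{equation}\label{eq:UV}
U'=-DV,\qquad V'=-\Phi U-\Lambda DV,\qquad U(T)=0,\quad V(T)=I.
\end{equation}

\begin{lemma}\label{lem:minors}
For $t\in[0,T]$,
\begin{equation}\label{eq:det}
\det V(t)\ge1,\qquad \det U(t)\ge\Big(\int_t^Td_0(s)\dif s\Big)\Big(\int_t^Td(s)\dif s\Big).
\end{equation}
For $t<T$, the matrix $M=VU^{-1}$ has nonnegative entries and positive determinant.
\end{lemma}

\begin{proof}
Let a dot denote the derivative in the backward time $s=T-t$. For $k=1,2$, order the $k$-th column of the solution as $z^k=(U_{1k},V_{1k},V_{2k},U_{2k})^\top$. Then
\[
\dot z^k=Az^k,\qquad
A=\begin{pmatrix}0&d_0&0&0\\ f_0&0&c_1&0\\ 0&c_2&c_3&f\\ 0&0&d&0\end{pmatrix},
\]
where $f_0=2\psi_0$, $f=2\phi$, $c_1=\Lambda_{12}d$, $c_2=\Lambda_{21}d_0$ and $c_3=\Lambda_{22}d$ are all nonnegative. The minors $m_{ij}=z^1_iz^2_j-z^1_jz^2_i$ satisfy $\dot m_{ij}=\sum_l(A_{il}m_{lj}+A_{jl}m_{il})$. Explicitly,
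\begin{align*}
\dot m_{12}&=c_1m_{13},& \dot m_{13}&=c_2m_{12}+c_3m_{13}+fm_{14}+d_0m_{23},\\
\dot m_{14}&=d\,m_{13}+d_0m_{24},& \dot m_{23}&=f_0m_{13}+c_3m_{23}+fm_{24},\\
\dot m_{34}&=c_2m_{24}+c_3m_{34},& \dot m_{24}&=f_0m_{14}+d\,m_{23}+c_1m_{34}.
\end{align*}
At $s=0$, we have $m_{23}=1$ and the other five minors vanish. Every coefficient above is nonnegative. Hence the Picard iterates are nonnegative, and so are all six minors.

It follows that $\det V=m_{23}\ge1$. Write $\delta_0(s)=\int_{T-s}^Td_0(u)\dif u$ and $\delta_1(s)=\int_{T-s}^Td(u)\dif u$. Then $m_{13}\ge\delta_0$ and $m_{24}\ge\delta_1$. Consequently $\dot m_{14}\ge\dot\delta_1\delta_0+\dot\delta_0\delta_1$, which gives $\det U=m_{14}\ge\delta_0\delta_1$. Finally, Cramer's rule gives
\[
M=\frac1{m_{14}}\begin{pmatrix}m_{24}&m_{12}\\ m_{34}&m_{13}\end{pmatrix},\qquad \det M=\frac{m_{23}}{m_{14}}.\qedhere
\]
\end{proof}

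\begin{lemma}\label{lem:agg}
For every $x\in\R^2$ and every $\R^2$-valued $G\in L^2_{\FF^\Mj}$, the system \eqref{eq:agg} has a unique solution. It has the form $\Pi=MX+B$, where $B$ does not depend on $x$, and
\begin{equation}\label{eq:est}
\E\sup_{t<T}\Big(|\Pi_t|^2+\frac{|X_t|^2}{(T-t)^2}\Big)\le C(|x|^2+\|G\|^2).
\end{equation}
\end{lemma}

\begin{proof}
\underline{Uniqueness.} Let $(X,\Pi)$ be a solution with $G=0$. Fix $r<T$ and $E\in\F^\Mj_r$. On $[r,T)$, the pair $(\E[1_EX_t],\E[1_E\Pi_t])$ solves the differential equation in \eqref{eq:UV}. The coefficients are bounded, so the pair extends to $T$, where its first component vanishes. It therefore equals $(U(t)y,V(t)y)$ for some $y\in\R^2$. Thus $\E[1_E(\Pi_r-M(r)X_r)]=0$. Since $E$ is arbitrary,
\begin{equation}\label{eq:decouple}
\Pi_r=M(r)X_r,\qquad r<T.
\end{equation}
Hence $X'=-DMX$ on $[0,T)$. If $x=0$, then $X=0$ and $\Pi=0$. Uniqueness follows by linearity.

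\underline{Existence.} Put $H=UV^{-1}$, so that $H=M^{-1}$ on $[0,T)$. The matrix $U$ is Lipschitz and vanishes at $T$. By \eqref{eq:det} and Cramer's rule, $V^{-1}$ is bounded and
\begin{equation}\label{eq:bounds}
|U(t)|+|H(t)|\le C(T-t),\qquad |U(t)^{-1}|+|M(t)|\le\frac C{T-t}.
\end{equation}
From \eqref{eq:UV},
\[
H'=-D+H\Phi H+H\Lambda D,\qquad M'=-\Phi-\Lambda DM+MDM.
\]
Let $\Theta'=-\Theta H\Phi$ with $\Theta(T)=I$. Then $\Theta$ and $\Theta^{-1}$ are bounded, and $(\Theta H)'=-\Theta H(M-\Lambda)D$. For $t<T$, define
\begin{align*}
B_t&=-M(t)\Theta(t)^{-1}\,\E\Big[\int_t^T\Theta(s)H(s)G_s\dif s\,\Big|\,\F_t^\Mj\Big],\\
X_t&=U(t)\Big(U(0)^{-1}x-\int_0^tU(s)^{-1}D(s)B_s\dif s\Big),\qquad \Pi_t=M(t)X_t+B_t.
\end{align*}
With $n_t=\E[\int\Theta HG|\F^\Mj_t]$, the product rule gives
\[
\dif B_t=\big(G_t+(M-\Lambda)DB_t\big)\dif t-M\Theta^{-1}\dif n_t,\qquad X'=-DMX-DB=-D\Pi.
\]
Together with the equation for $M'$, this yields
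\[
\dif\Pi_t=(G_t-\Phi X_t-\Lambda D\Pi_t)\dif t-M\Theta^{-1}\dif n_t.
\]

It remains to control the solution near $T$. Let $\Xi=\sup_t\E[(\int|G|^2)^{1/2}|\F^\Mj_t]$. Doob's inequality gives $\E\Xi^2\le4\|G\|^2$. By \eqref{eq:bounds} and the Cauchy--Schwarz inequality,
\[
|B_t|\le C\,\E\Big[\int_t^T|G_s|\dif s\,\Big|\,\F_t^\Mj\Big]\le C(T-t)^{1/2}\,\Xi.
\]
Since $(T-s)^{-1/2}$ is integrable, we obtain $|X_t|\le C(T-t)(|x|+\Xi)$, and then $|\Pi_t|\le C(|x|+\Xi)$. This proves \eqref{eq:est} and $X_T=0$.
\end{proof}

We now finish the proof of the theorem. Proposition~\ref{prop:red} and Lemmas~\ref{lem:minors}--\ref{lem:agg} give existence, uniqueness and (iii).

For (ii), solve $u'=-p/(2a)$ and $p'=-2\phi u$ with $u(T)=0$ and $p(T)=1$. Then $p\ge1$, and $u>0$ on $[0,T)$. Lemma~\ref{lem:foc} shows that $h=u/u(0)$. In particular,
\begin{equation}\label{eq:h}
h'\text{ is deterministic, bounded and strictly negative.}
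\end{equation}
The bounds on $P^k$ and $Q^k$ now follow from \eqref{eq:corr} and \eqref{eq:est}. By \eqref{eq:fbsde}, the martingale parts of $P^\Mj$ and $P^\Mn$ are then bounded in $L^2$ uniformly in $t<T$. This gives the bound on $Z^k$.

The major trader's response map is well defined by Lemma~\ref{lem:foc}. For the minor traders, fix $v^\Mj$. The proof of Proposition~\ref{prop:red} identifies their mean-field equilibria with the solutions of the second component of \eqref{eq:agg}, now with $\Lambda=\diag(0,\lambda)$ and $G=(0,\lambda_0v^\Mj)^\top$. The two components decouple, so Lemma~\ref{lem:agg} gives exactly one such solution. \qed

\subsection{Proof of Theorem~\ref{thm:N}}\label{pf:N}

Put $\zeta=N^{-1}\sum_j(\xi^j-\bar\xi)$, so that $N^{-1}\sum_jv^{j,*}=\mu^*+\zeta h'$. By \eqref{eq:h}, the martingales in the first-order conditions of $v^{\Mj,*}$ and of $\mu^*+(q-\bar\xi)h'$ are $\FF^\Mj$-martingales. They remain martingales in all the filtrations considered here, so \eqref{eq:gap} applies to every deviation.

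\underline{Step 1: the major trader.} Her gain from adding a round trip $w$ is
\[
\E\Big[\zeta\int\lambda h'\eta\Big]-\mathcal E_0(w).
\]
If $w$ is $\FF^\Mj$-adapted, the first term vanishes because $\zeta$ is centered and independent of $w$. Thus $\epsilon_N^\Mj=0$.

In general, scaling shows that the pathwise gain is at most $c_0\zeta^2$. Under full information this bound is attained by $\zeta w^\circ$, where $w^\circ$ is the deterministic maximizer that defines $c_0$. Hence $\hat\epsilon_N^\Mj=c_0\Var(\xi)/N$. Finally, $c_0=0$ only if $\int\lambda h'\eta=0$ for all round trips, that is, $\lambda h'=0$ a.e. By \eqref{eq:h}, this means $\lambda=0$ a.e.

\underline{Step 2: a minor trader.} Condition on $\xi^i=q$ and put $\tilde\zeta=N^{-1}\sum_{j\ne i}(\xi^j-\bar\xi)$. A deviation $w$ changes the average rate by $w/N$. By \eqref{eq:gap}, the gain is
\begin{equation}\label{eq:gain}
-\mathcal E(w)+\frac1N\E\int\lambda\eta w+\frac1N\mathcal L(w)+\E\Big[\tilde\zeta\int\lambda h'\eta\Big],
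\end{equation}
where
\[
\mathcal L(w)=\E\int\lambda\big(Q^{i,*}w+(q-\bar\xi)h'\eta\big).
\]
We have $\|\eta\|\le T\|w\|$. For $N\ge2T\|\lambda\|_\infty/\underline a$, the first two terms of \eqref{eq:gain} therefore sum to at most $-\underline a\|w\|^2/2$. Also $|\mathcal L(w)|\le C(1+|q|)\|w\|$. The last term vanishes if $w$ is adapted to $(W^0,W^i)$, and it is at most $C(\Var(\xi)/N)^{1/2}\|w\|$ in general. Maximizing over $\|w\|$ proves (ii).

\underline{Step 3: constant $\lambda$.} In this case $\int\lambda\eta w=0$. Moreover,
\[
\int Q^{i,*}w=-\int\eta\,\big(\mu^*+(q-\bar\xi)h'\big),
\]
so $\mathcal L(w)=-\lambda\E\int\mu^*\eta$. Replacing $w$ by $w/N$ in \eqref{eq:gain} gives $\epsilon_N^\Mn(q)=c/N^2$.

Suppose that $c=0$ and $\lambda,\lambda_0>0$. Then $\mathcal L=0$, so $\bar Q^{\Mn}$ is orthogonal to all round trips. By the proof of Lemma~\ref{lem:foc}, it is a martingale. It is also absolutely continuous and vanishes at $T$, so $\bar Q^\Mn=0$ and $\bar P^\Mn=0$. The second component of \eqref{eq:agg} now shows that $\int_0^\cdot\lambda_0v^{\Mj,*}_t\dif t$ is a martingale. Hence $v^{\Mj,*}=0$ and $q_0=0$. \qed

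\subsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}

We use two facts about a Hilbert space from \cite[Chapter II]{Brezis}. First, if $\Psi$ is proper, convex and lower semicontinuous, and $\mathcal S$ is everywhere defined, monotone and Lipschitz, then $\partial\Psi+\mathcal S$ is maximal monotone. Second, a maximal monotone operator is onto if $\langle y,w\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$ with $(w,y)$ in its graph.

Let $\mathcal H=\mathcal R(\FF^\Mj)\times\mathcal R(\FF^\Mn)$, and fix an admissible pair $\hat v=(\hat v^0,\hat v^1)$ with finite costs. We weight each trader's cost by that trader's own permanent impact. For $w\in\mathcal H$ and $v\in L^2_{\FF^\Mj}\times L^2_{\FF^\Mn}$, set
\begin{align*}
\Psi(w)&=\lambda_0F_0(\hat v^0+w^0)+\lambda F(\hat v^1+w^1),\\
\beta(v,w)&=-\lambda_0\lambda\,\E\int\eta^0\bar v^1-\lambda\,\E\int\eta^1(\lambda_0v^0+\lambda\bar v^1).
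\end{align*}
The two strategies can be varied separately. Hence $\hat v+w$ is an equilibrium if and only if
\[
\Psi(\tilde w)\ge\Psi(w)-\beta(\hat v+w,\tilde w-w)\qquad\text{for all }\tilde w\in\mathcal H.
\]
The form $\beta$ is bounded and bilinear. On $\mathcal H$, write $\beta(w,\cdot)=\langle\mathcal Sw,\cdot\rangle$ and $\beta(\hat v,\cdot)=\langle g,\cdot\rangle$. The equilibrium condition becomes $-g\in\partial\Psi(w)+\mathcal Sw$.

Conditioning on $\F^\Mj_T$ gives, for $w\in\mathcal H$,
\[
\beta(w,w)=-\E\int\frac{\dif}{\dif t}\Big(\lambda_0\lambda\,\eta^0\bar\eta^1+\frac{\lambda^2}2(\bar\eta^1)^2\Big)=0.
\]
Thus $\mathcal S$ is monotone, and $\partial\Psi+\mathcal S$ is maximal monotone. If $y\in\partial\Psi(w)+\mathcal Sw$, then $\langle y,w\rangle\ge\Psi(w)-\Psi(0)$. The functionals $F_0$ and $F$ have continuous affine minorants and are superlinear, so $\Psi(w)/\|w\|\to\infty$. The operator is therefore onto, and an equilibrium exists.

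If $w$ and $\tilde w$ are two solutions, then $-g-\mathcal Sw\in\partial\Psi(w)$ and $-g-\mathcal S\tilde w\in\partial\Psi(\tilde w)$. The difference of these subgradients is orthogonal to $w-\tilde w$. Strict convexity of $\Psi$ gives $w=\tilde w$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{pf:counter}

We first compute two feedback matrices in a degenerate model. We then make the coefficients positive and let $W^0$ select one of the two scenarios.

\underline{Step 1: two scenarios.} Take $D=I$, $\Phi=0$ and $\lambda_0=2$. Write $\Lambda_\ell=\left(\begin{smallmatrix}0&\ell\\2&\ell\end{smallmatrix}\right)$ and $\Gamma_\ell(s)=\int_0^se^{u\Lambda_\ell}\dif u$. Running the equation in \eqref{eq:UV} backward for a time $s$ with $\lambda=\ell$ maps
\[
(U,V)\longmapsto\big(U+\Gamma_\ell(s)V,\;e^{s\Lambda_\ell}V\big).
\]
Both scenarios live on a final interval of length $L=L_1+L_2$. We denote by $M^\pm$ the value of $VU^{-1}$ at its left end.

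In scenario $+$, let $\lambda=9/2$ throughout. The eigenvalues of $\Lambda_{9/2}$ are $6$ and $-3/2$. As $L\to\infty$,
\[
M^+=\Lambda_{9/2}\big(I-e^{-L\Lambda_{9/2}}\big)^{-1}\longrightarrow 6\cdot\frac{\Lambda_{9/2}+\frac32I}{15/2}=\frac25\begin{pmatrix}3&9\\4&12\end{pmatrix}.
\]

In scenario $-$, let $\lambda=1$ for a time $L_2$, followed by $\lambda=0$ for a time $L_1$. We have
\[
e^{s\Lambda_0}=\begin{pmatrix}1&0\\2s&1\end{pmatrix},\qquad \Gamma_0(s)=\begin{pmatrix}s&0\\s^2&s\end{pmatrix},\qquad
e^{s\Lambda_0}\Gamma_0(s)^{-1}=\begin{pmatrix}1/s&0\\1&1/s\end{pmatrix}.
\]
So the feedback matrix at the switching time tends to $e_2e_1^\top$ as $L_1\to\infty$, where $e_1,e_2$ are the unit vectors. For fixed $L_2$, it follows that
\[
M^-\longrightarrow e^{L_2\Lambda_1}e_2e_1^\top\big(I+\Gamma_1(L_2)e_2e_1^\top\big)^{-1}=\frac{e^{L_2\Lambda_1}e_2\,e_1^\top}{1+e_1^\top\Gamma_1(L_2)e_2}.
\]
The eigenvalues of $\Lambda_1$ are $2$ and $-1$, and
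\[
e^{s\Lambda_1}e_2=\frac13\begin{pmatrix}e^{2s}-e^{-s}\\2e^{2s}+e^{-s}\end{pmatrix},\qquad 1+e_1^\top\Gamma_1(s)e_2=\frac{e^{2s}+2e^{-s}+3}6.
\]
The last limit therefore tends to $\left(\begin{smallmatrix}2&0\\4&0\end{smallmatrix}\right)$ as $L_2\to\infty$. By choosing first $L_2$ and then $L_1$ large, we can make $\bar M=\frac18M^++\frac78M^-$ arbitrarily close to
\[
M_\infty=\frac1{20}\begin{pmatrix}38&9\\74&12\end{pmatrix},\qquad \det M_\infty=-\frac{21}{40}.
\]
Now
\[
\det\big(I+\Gamma_0(s)M_\infty\big)=1+\frac52s+\Big(\frac9{20}-\frac{21}{40}\Big)s^2,
\]
which equals $-19$ at $s=40$. Fix $L_1$ and $L_2$ so that
\begin{equation}\label{eq:neg}
\det\big(I+\Gamma_0(40)\bar M\big)<0.
\end{equation}

\underline{Step 2: the coefficients.} Let $\theta,\delta,\tau>0$ and $\tau'=\tau+\delta$. Set $\phi_0=\phi=\theta$, and replace the value $\lambda=0$ in scenario $-$ by $\theta$. On $[0,\tau']$, take $\lambda=\theta$ and $D=I$. Let $E^+=\{W^0_{\tau'}-W^0_\tau>\kappa\sqrt\delta\}$, with $\kappa$ chosen so that $\mathbb P(E^+)=1/8$. Let $E^-$ be its complement. After $\tau'$, the coefficients are as follows.
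\begin{enumerate}
\item[(a)] Let $T=\tau'+L$ and $D=I$. On $E^\pm$, the impact $\lambda$ follows scenario $\pm$.
\item[(b)] Let $T=\tau'+2L$. The impact $\lambda$ follows scenario $+$ on the first half of $(\tau',T]$ and scenario $-$ on the second half. On $E^+$, take $D=I$ on the first half and $D=\theta I$ on the second. On $E^-$, exchange these two values of $D$.
\end{enumerate}
Assumption~\ref{ass} holds in both cases. Let $M_\theta^\pm$ be the value of $VU^{-1}$ at $\tau'$ for the coefficients in force on $E^\pm$. It does not depend on $\tau$ or $\delta$. At $\theta=0$, the solution of \eqref{eq:UV} is constant wherever $D=0$. Continuous dependence on the coefficients therefore gives $M^\pm_\theta\to M^\pm$ as $\theta\downarrow0$, in both cases.

\underline{Step 3: reduction to $[0,\tau]$.} Consider \eqref{eq:agg} with $G=0$. The argument for \eqref{eq:decouple}, applied to events $E\subset E^\pm$, gives
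\[
\Pi_{\tau'}=\mathbf MX_{\tau'},\qquad \mathbf M=1_{E^+}M_\theta^++1_{E^-}M^-_\theta.
\]
Conversely, a solution on $[0,\tau']$ with this terminal condition extends to $[0,T]$. Indeed, on each of $E^\pm$, use $(U(t),V(t))U(\tau')^{-1}X_{\tau'}$.

On $[\tau,\tau']$, given $y=X_\tau\in L^2(\F_\tau^\Mj)$, the system reads
\[
X_t=y-\int_\tau^t\Pi_s\dif s,\qquad
\Pi_t=\E\Big[\mathbf MX_{\tau'}+\int_t^{\tau'}(2\theta X_s+\Lambda_\theta\Pi_s)\dif s\,\Big|\,\F^\Mj_t\Big].
\]
By Doob's inequality, the right side is Lipschitz in $\Pi$ for the norm $(\E\sup_t|\Pi_t|^2)^{1/2}$, with constant $\mathcal O(\delta)$. So there is a unique solution for small $\delta$.

For deterministic $y$, the Picard iterates depend only on the increments of $W^0$ after $\tau$. Hence $\Pi_\tau=M_{\theta,\delta}\,y$ for a deterministic matrix that does not depend on $\tau$, and
\[
M_{\theta,\delta}=\E\mathbf M+\mathcal O(\delta).
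\]
For random $y$, multiply the solutions started from $e_1$ and $e_2$ by the coordinates of $y$ and add them. These solutions are independent of $\F^\Mj_\tau$, so the sum is the square-integrable solution started from $y$. Thus $\Pi_\tau=M_{\theta,\delta}X_\tau$ for every solution of \eqref{eq:agg} with $G=0$. Conversely, every solution on $[0,\tau]$ that satisfies this relation extends to $[0,T]$.

\underline{Step 4: choice of $\tau$.} Let $(\hat U,\hat V)$ solve, in backward time $s$,
\[
\frac{\dif\hat U}{\dif s}=\hat V,\qquad \frac{\dif\hat V}{\dif s}=2\theta\hat U+\Lambda_\theta\hat V,\qquad \hat U(0)=I,\quad \hat V(0)=M_{\theta,\delta}.
\]
By \eqref{eq:neg}, we can fix $\theta$ and then $\delta$ so small that $\det\hat U(40)<0$. Since $\det\hat U(0)=1$, there is $\tau\in(0,40)$ with $\det\hat U(\tau)=0$. Fix this $\tau$.

For a solution with $G=0$, taking expectations on $[0,\tau]$ gives $x=\hat U(\tau)\E X_\tau$. Conversely, if $x=\hat U(\tau)y$, then $(\hat U(\tau-t)y,\hat V(\tau-t)y)$ is a solution on $[0,\tau]$ that extends to $[0,T]$. By Proposition~\ref{prop:red}, an equilibrium with $R=0$ exists exactly when $(q_0,\bar\xi)^\top$ lies in the range of the singular matrix $\hat U(\tau)$.

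Finally, a nonzero $y$ in the kernel of $\hat U(\tau)$ gives a solution with $x=0$, $G=0$ and $X_\tau=y\neq0$. Its multiples can be added to any solution of \eqref{eq:agg}. So, for any data, one equilibrium yields infinitely many. \qed

\section{Conclusion}

The major-minor liquidation game of \cite{CWXZ} has a unique open-loop equilibrium at every interaction strength. This persists for deterministic time-dependent liquidity under Assumption~\ref{ass}, and for the random convex costs of Theorem~\ref{thm:convex} when the permanent impacts are constant. It can fail once randomness is combined with a varying permanent impact. With deterministic coefficients and decentralized information, the mean-field strategies have Nash error $\mathcal O(N^{-2})$, and this order cannot be improved in general.

\end{document}
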